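\documentclass{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{infthm}{Informal Statement of Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Long-time accuracy of stochastic modified equations\\ and the Morse--Smale condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic modified equation of Li, Tai and E approximates stochastic gradient descent with weak error $\cO(\eta^2)$ for $\cO(1/\eta)$ iterations, where $\eta$ is the learning rate. We prove that the same equation keeps this accuracy for $e^{c/\eta}$ iterations on dissipative non-convex objectives whose gradient flow is Morse--Smale. The initial point may have any smooth, rapidly decaying density, and the gradient noise may be degenerate. Conversely, our estimate holds for all gradient noises with a time-independent constant only if the flow is Morse--Smale. An example shows that the order, the dependence on the width of the initial density and the exponential scale of the horizon are all sharp.
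\end{abstract}

\section{Introduction}
Training a model on $n$ samples usually means minimizing an average
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d .
\]
Stochastic gradient descent (SGD) does this with one summand per iteration:
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta\nabla f_{\gamma_k}(x_k).
\end{equation}
The indices $\gamma_k$ are uniform on $\{1,\dots,n\}$, and independent of each other and of $x_0$. Mini-batches are covered by taking the batch averages as the $f_i$.

Li, Tai and E~\cite{LTE} showed that a stochastic differential equation, the \emph{stochastic modified equation} (SME), describes the law of $x_k$ up to $\cO(\eta^2)$. Their theorem needs no convexity, but it is restricted to $k\eta\le T$ and its constant depends on $T$. Later work removed this restriction under strong convexity~\cite{FGLLL,LW,BDE}. That assumption excludes two basic features of non-convex training: the passage near saddle points, and the choice between local minima. Near a saddle, errors are amplified exponentially over a time of order $\log(1/\eta)$.

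In this paper we show that, for a random initial point, the amplified errors cancel. The SME then retains order two for exponentially many iterations. We also identify exactly which dissipative objectives satisfy the resulting estimate: those whose gradient flow is Morse--Smale.

\paragraph{Notation.}
We write $\varphi_t$ for the flow of $\dot x=-\nabla f(x)$, $\jb{x}=(1+|x|^2)^{1/2}$, $(\rho,u)=\int\rho u\,dx$, and
\[
\|g\|_{C^a_m}=\max_{j\le a}\,\sup_x\,\jb{x}^{-m}|D^jg(x)|,\qquad
\|\rho\|_{W^a_\kappa}=\sum_{j\le a}\int\jb{x}^{\kappa}|D^j\rho(x)|\,dx .
\]
A subscript $0$ is omitted. We use the norm $\|g\|_{C^0_m}$ also for Borel functions.

\section{Stochastic Modified Equations over Long Times}
Let $\Sigma=\frac1n\sum_i(\nabla f-\nabla f_i)(\nabla f-\nabla f_i)^T$. The SME of order $\alpha\in\{1,2\}$ is
\begin{equation}\label{eq:sme}
dX_t=-\nabla\big(f+\tfrac{\alpha-1}{4}\eta|\nabla f|^2\big)(X_t)\,dt+(\eta\Sigma(X_t))^{1/2}dW_t,\qquad X_0=x_0 .
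\end{equation}
Its weak error for a test function $g$ is
\[
\cE_k=\E g(x_k)-\E g(X_{k\eta}).
\]
Theorem 1 of~\cite{LTE} gives $|\cE_k|\le C_T\eta^\alpha$ for $k\eta\le T$, when $g$ has six derivatives of polynomial growth. Removing the dependence on $T$ requires the following classical notion~\cite{Smale}.

\begin{definition}
For a critical point $x_*$, let $W^s(x_*)$ and $W^u(x_*)$ be the sets of points whose trajectories tend to $x_*$ as $t\to+\infty$ and $t\to-\infty$, respectively. The gradient flow is \emph{Morse--Smale} if $\nabla^2f$ is invertible at every critical point and, for all critical points $x_\pm$,
\[
T_xW^u(x_-)+T_xW^s(x_+)=\R^d\qquad\text{for every }x\in W^u(x_-)\cap W^s(x_+).
\]
\end{definition}
This allows any number of minima, maxima and saddles. The transversality condition is automatic for $d=1$. For $d=2$ it says that no trajectory joins two saddles. We use three assumptions, the first of which is the hypothesis of~\cite{LTE} on the objective.
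\begin{enumerate}
\item[(A1)] Each $f_i$ is $C^7$ with derivatives of polynomial growth, and $\nabla f_i$ is Lipschitz.
\item[(A2)] $f$ is dissipative: $x\cdot\nabla f(x)\ge 2c_0|x|^2-C_0$ for some $c_0,C_0>0$.
\item[(A3)] The gradient flow of $f$ is Morse--Smale.
\end{enumerate}

\begin{infthm}
Assume (A1)--(A3), and let $x_0$ have density $\rho$. Then
\begin{equation}\label{eq:main}
|\cE_k|\le C\eta^\alpha\big(\|g\|_{C^3_m}+\|\rho\|_{W^3_\kappa}\|g\|_{C^0_m}\big)\qquad\text{for all }k\le e^{c/\eta}.
\end{equation}
\end{infthm}
\begin{infthm}
Assume (A1) and (A2), and let $\alpha=2$. Suppose that, for every way of writing $f$ as an average, the bound in~\eqref{eq:main} holds on each finite time interval with a constant independent of the interval. Then (A3) holds.
\end{infthm}
The formal statements and proofs are in Appendices~\ref{app:main} and~\ref{app:converse}. Gaussian initialization is allowed, and so is $g=f$. No lower bound on $\Sigma$ is needed.

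The proof also gives a stronger conclusion on finite intervals. Under (A1) alone, with a smooth initial density, $|\cE_k|\le C_T\eta^\alpha$ holds for every \emph{measurable} $g$ of polynomial growth. In particular, the SME has order $\alpha$ in total variation (Prop.~\ref{prop:tv}).

\section{The Error near Unstable Critical Points}
\subsection{A Solvable Example}\label{sec:example}
Let $d=1$, $n=3$ and $\alpha=2$. Take a smooth even $f$ with $f(x)=-x^2/2$ on $[-3,3]$, whose only other critical points are nondegenerate minima at $\pm4$, and such that $f-x^2/2$ is constant for large $|x|$. Put
\[
f_i(x)=f(x)-\xi_ix,\qquad(\xi_1,\xi_2,\xi_3)=(2,-1,-1).
\]
Assumptions (A1)--(A3) hold. Near the origin both processes are linear, which leads to the following lower bounds (Appendix~\ref{app:example}).

\begin{proposition}\label{prop:example}
In this example there are $c,C>0$ such that the following hold for small $\eta$.
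\begin{enumerate}[(i)]
\item There is a fixed $g\in C_c^\infty$ with this property. If $x_0\sim N(\mu,\sigma^2)$ with $\sigma\ge0$, $s:=(\sigma^2+\eta)^{1/2}\le c$ and $|\mu|\le cs$, then $|\cE_k|\ge c\eta^2s^{-3}$ at $k=\lceil\log(1/s)/\log(1+\eta)\rceil$.
\item For a fixed smooth density $\rho$ on $[3,5]$ and $g(x)=x$, we have $\cE_k\ge2$ for all $k\ge e^{C/\eta}$.
\end{enumerate}
\end{proposition}
The Gaussian density in (i) has $\|\rho\|_{W^3_\kappa}\asymp\sigma^{-3}$. So~\eqref{eq:main} is attained up to a constant for all small $\sigma\ge\sqrt\eta$. Part (ii) shows that the horizon is optimal up to the value of $c$.

\subsection{Cancellation of Errors}
For $\sigma=0$, part (i) gives an error of at least $c\sqrt\eta$ on an interval of starting points of length $c\sqrt\eta$. Averaging pointwise error bounds over $x_0$ therefore cannot give better than $\cO(\eta)$. Thm.~\ref{thm:main} depends on cancellation between different starting points.

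The error made at step $j$ involves derivatives of the final observable with respect to $x_j$, and these can be exponentially large. We remove them by integrating by parts on the space of orbits. Roughly, the stable part of a perturbation of $x_j$ is passed forward to $g$, and the unstable part is passed backward to $\rho$. Both parts decay on the way. Transversality provides a uniformly bounded splitting, and the two destinations account for the two terms in~\eqref{eq:main}.

\section{Related Work}
Finite-time weak error bounds for the SME appear in~\cite{LTE,LTE2,HLLL,FLL}, with a recent Hilbert space version in~\cite{CLNY}. The realization of the SME as a smooth stochastic flow, which we use, is due to Gess, Kassing and Konarovskyi~\cite{GKK}.

The closest results are the time-uniform ones. Feng et al.~\cite{FGLLL} approximate SGD near a strongly convex minimum by a truncated expansion. They also point out the obstruction that Prop.~\ref{prop:example}(ii) quantifies. Li and Wang~\cite{LW} prove order two for all time when $f$ is strongly convex, for an SME with truncated diffusion coefficient. For general objectives they discuss validity up to times $\cO(\log(1/\eta))$. Br\'ehier, Dambrine and En-Nebbazi~\cite{BDE} also assume strong convexity. These proofs use the decay of derivatives of solutions of the backward equation, which fails at a saddle. We know of no earlier second-order bound that is uniform through saddle passages, and of no converse.

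Several ideas in the proof come from other fields. Dang and Rivi\`ere~\cite{DR1,DR2} use transversality to control correlations of Morse--Smale gradient flows and of their perturbations by small elliptic noise, by microlocal methods. The link between transversality and bounded solutions of the adjoint equation is classical~\cite{Mane,Palmer}. Our integration by parts is the finite-dimensional form of Malliavin's~\cite{Malliavin}. Its vector field is the least squares shadowing direction of~\cite{WHB}, and integration by parts along unstable directions is central to linear response theory~\cite{Ruelle,Ni}. The exponential weights follow Combes and Thomas~\cite{CT}.

\section{Conclusion and Outlook}
For dissipative objectives, the Morse--Smale condition is equivalent to the second-order estimate~\eqref{eq:main} holding for all gradient noises. When it holds, the original SME describes the descent, the saddle passages and the fluctuations around local minima with the same order of accuracy.

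Our constants are not explicit and depend on the dimension. The converse concerns the estimate~\eqref{eq:main} itself, so particular pairs $(\rho,g)$ may retain order two when (A3) fails. Finding the exact order for such pairs is a natural next question.

\appendix
\section{Summary of standard results}\label{app:standard}
Throughout, $C,\kappa$ are large and $c,\lambda$ are small positive constants that may change from line to line. They never depend on $\eta$, $k$, $\rho$, $g$ or the variable radius $R$. The learning rate is sufficiently small, and (A1) is in force.

\subsection{Transition operators}
Replacing the noise in~\eqref{eq:sme} by $\sqrt{\eta/n}\sum_i(\nabla f-\nabla f_i)(X_t)\,dW^i_t$ does not change the generator. The new coefficients are locally Lipschitz with linear growth. Hence the martingale problem is well posed and the two equations have the same law. We use the second form.

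Let $P$ be the transition operator of one SGD step, and $Q$ that of the SME over time $\eta$. Write $\rho P$ for the density after one step. Then
\begin{equation}\label{eq:tele}
\cE_k=\big(\rho,(P^k-Q^k)g\big)=\sum_{j<k}\big(\rho P^j,(P-Q)Q^{k-1-j}g\big).
\end{equation}
Taylor's formula gives $P\jb{\cdot}^m(x)\le\jb x^m-\eta m\jb x^{m-2}x\cdot\nabla f(x)+C\eta^2\jb x^m$, and the generator of the SME satisfies the corresponding inequality. Therefore
\begin{equation}\label{eq:moments}
(P^k+Q^k)\jb{\cdot}^m\le Ce^{Ck\eta}\jb{\cdot}^m,\qquad\text{and under (A2)}\quad(P^k+Q^k)\jb{\cdot}^m\le C\jb{\cdot}^m .
\end{equation}

We prove the upper bounds for signed $\rho\in C^3_c$; the general case follows by density. A smooth dyadic partition of unity writes $\rho=\sum_j\rho_j$, with $\rho_j$ supported in $\{|x|\le2^j\}$ and
\begin{equation}\label{eq:dyadic}
\sum_j2^{j\kappa}\|\rho_j\|_{W^3}\le C\|\rho\|_{W^3_\kappa},\qquad\sum_j\|\rho_j\|_{W^0}=\|\rho\|_{W^0}.
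\end{equation}

\subsection{The SGD maps}
Let $\Psi$ be the random map $x_0\mapsto x_k$ and put $t=k\eta$. Each step is a diffeomorphism with derivative $I+\cO(\eta)$. The discrete Gronwall inequality, applied to~\eqref{eq:sgd} and its successive derivatives, gives for every realization
\begin{equation}\label{eq:maps}
\jb{\Psi(x)}\le e^{Ct}\jb x,\qquad|(D\Psi)^{\pm1}|\le e^{Ct},\qquad|D^a\Psi(x)|\le Ce^{Ct}\jb x^\kappa\quad(2\le a\le5).
\end{equation}
Since $\rho P^k=\E[(\rho/\det D\Psi)\circ\Psi^{-1}]$, it follows that for each $\kappa'\ge0$
\begin{equation}\label{eq:push}
\|\rho P^k\|_{W^3_{\kappa'}}\le Ce^{Ct}\|\rho\|_{W^3_{\kappa'+\kappa}} .
\end{equation}
The inequalities of Burkholder and Gronwall give, for $q\ge2$,
\begin{equation}\label{eq:strong}
\E|\Psi(x)-\varphi_t(x)|^q\le C_qe^{C_qt}\jb x^q\eta^{q/2}.
\end{equation}

\subsection{Truncation and stochastic flows}
Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ for $|x|\le2$ and $0$ for $|x|\ge3$. For $R\ge1$ put
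\[
b_i=-\chi(\cdot/R)\nabla f_i,\qquad b=\frac1n\sum_ib_i,\qquad\sigma_i=\frac{b_i-b}{\sqrt n},\qquad\tilde b=b-\frac{\alpha-1}2\eta\,(Db)b .
\]
The \emph{truncated} processes are
\[
x_{k+1}=x_k+\eta b_{\gamma_k}(x_k),\qquad dX_t=\tilde b(X_t)\,dt+\sqrt\eta\sum_i\sigma_i(X_t)\,dW^i_t .
\]
They agree with the original ones until they leave $\{|x|<2R\}$. Denote their transition operators by $P_R$ and $Q_R$. The $C^5$ norms of $b_i$, $\tilde b$ and $\sigma_i$ are at most $\Lambda=CR^\kappa$.

We use the following regularity result~\cite[Sec.~4.6]{Kunita}. If the coefficients of an It\^o equation are bounded in $C^5$, its solution $X_t(x)$ has a version that is $C^4$ in $x$. For $t\le2$, $q\ge2$ and $|\nu|\le4$, it satisfies
\[
\|\partial^\nu(X_t(x)-x)\|_{L^q}\le C_q,\qquad\|\partial^\nu X_t(x)-\partial^\nu X_t(y)\|_{L^q}\le C_q|x-y|,
\]
where $C_q$ depends on the coefficients only through their $C^5$ bound.

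Apply this to the truncated SME, and let $\Delta_t=X_t-\id$. Insert these bounds into the differentiated integral equation for $\Delta_t$ and use Burkholder's inequality. Both bounds then hold for $\Delta_t$ with an extra factor $t+\sqrt{\eta t}$. Kolmogorov's criterion, on the $\cO(R^d)$ unit cubes that meet the support, yields
\begin{equation}\label{eq:flow}
\big\|\,\|\Delta_t\|_{C^{4,1/2}}\big\|_{L^q}\le C_{q,R}\,(t+\sqrt{\eta t}),\qquad t\le2 .
\end{equation}
For $t\le\Lambda^{-2}$ we can take $C_{q,R}=C_qR^\kappa$, with $\kappa$ independent of $q$. To see this, apply the same argument to $X_{t/\Lambda^2}$, whose drift and noise fields have $C^5$ norms at most $1$ and $\sqrt\eta$.

\subsection{The linearized flow}\label{app:linear}
The \emph{adjoint equation} along a trajectory is $\dot p=\nabla^2f(\varphi_t(x))\,p$. Its solutions are characterized by the property that $p(t)\cdot D\varphi_t(x)v$ is constant for every $v$. Let $x\in W^s(x_+)$ with $x_+$ nondegenerate. The stable manifold theorem and the exponential dichotomy on $[0,\infty)$ (see~\cite{Palmer}) give, as $t\to+\infty$,
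\[
D\varphi_t(x)v\to0\iff v\in T_xW^s(x_+),\qquad p(t)\to0\iff p(0)\perp T_xW^s(x_+).
\]
The same holds for unstable manifolds as $t\to-\infty$.

\section{Formal statement and proof of Thm.~\ref{thm:main}}\label{app:main}
\begin{theorem}[Long-time approximation]\label{thm:main}
Assume (A1)--(A3). Let $\alpha\in\{1,2\}$ and $m\ge0$.
\begin{enumerate}[(i)]
\item There are $C,c,\kappa,\eta_0>0$, depending only on $m$ and the $f_i$, with the following property. For every $\eta\le\eta_0$, every initial density $\rho\in W^3_\kappa$ and every $g\in C^3_m$,
\[
\max_{0\le k\le e^{c/\eta}}|\E g(x_k)-\E g(X_{k\eta})|\le C\eta^\alpha\big(\|g\|_{C^3_m}+\|\rho\|_{W^3_\kappa}\|g\|_{C^0_m}\big).
\]
\item If $x_0$ is deterministic and $\varphi_t(x_0)$ tends to a local minimizer, the same maximum is at most $C\eta^\alpha\|g\|_{C^3_m}$, with constants that also depend on $x_0$.
\end{enumerate}
\end{theorem}
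Part (ii) covers almost every $x_0$, but by Prop.~\ref{prop:example} its constants cannot be uniform. The main assertion is (i).

We first put the one-step error in a form suited to integration by parts. We then group the steps into blocks of about unit time, each close to the gradient flow with high probability. The central estimates, Lemmas~\ref{lem:trap}--\ref{lem:ibp}, are deterministic statements about such sequences of maps.

\subsection{One step and finite times}
\begin{lemma}\label{lem:step}
There is $\kappa_0$ such that, if $\eta R^{\kappa_0}\le1$ and $\|u\|_{C^3}<\infty$, then uniformly in $x$
\[
(P_R-Q_R)u(x)=\eta^{\alpha+1}\sum\E\big[w(x)\,(\partial^\nu u)(\psi(x))\big]+\cO(\eta^4\|u\|_{C^0}).
\]
The number of terms depends only on $d$. Each term has a multi-index with $1\le|\nu|\le3$ and a random pair $(w,\psi)$, not depending on $u$, such that $\E\|w\|^2_{C^{|\nu|}}\le CR^\kappa$ and $\|\psi-\id\|_{C^4}\le\sqrt\eta$ surely.
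\end{lemma}
\begin{proof}
Here $\cO_R(\eta^j)$ denotes a function with $C^2$ norm at most $CR^\kappa\eta^j$. For $t\le\eta$, Taylor's formula and~\eqref{eq:flow} give
\[
\E\Delta_t=tb+\cO_R(\eta^2),\qquad\E\tilde b(X_t)=\tilde b+D\tilde b\;\E\Delta_t+\cO_R(\eta^2).
\]
Put $\Delta=\Delta_\eta$, and let $\bar\Delta=\eta b_{\gamma_0}$ be the SGD increment. By It\^o's formula,
\begin{align*}
\E\Delta&=\eta\tilde b+\tfrac12\eta^2(Db)b+\cO_R(\eta^3)=\E\bar\Delta+\cO_R(\eta^{\alpha+1}),\\
\E\Delta^{\otimes2}&=\int_0^\eta\E\Big[\Delta_t\otimes\tilde b(X_t)+\tilde b(X_t)\otimes\Delta_t+\eta\sum_i\sigma_i(X_t)^{\otimes2}\Big]dt\\
&=\eta^2\Big(b^{\otimes2}+\sum_i\sigma_i^{\otimes2}\Big)+\cO_R(\eta^3)=\E\bar\Delta^{\otimes2}+\cO_R(\eta^3).
\end{align*}
For $\kappa_0$ large, $\|\bar\Delta\|_{C^4}\le\sqrt\eta$, and the $L^q$ norm of $\|\Delta\|_{C^4}$ is at most $C_q\eta^{3/4}$. So the event $\|\Delta\|_{C^4}>\sqrt\eta$ has probability $\cO(\eta^q)$ for every $q$. Replace $\Delta$ by $0$ on this event. This changes $Q_Ru$ by $\cO(\eta^4\|u\|_{C^0})$ and, by Cauchy--Schwarz, preserves both moment relations.

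Let $\theta$ be an independent variable with density $3(1-\theta)^2$ on $[0,1]$. Then
\[
u(x+\Delta)=u(x)+Du(x)[\Delta]+\tfrac12D^2u(x)[\Delta^{\otimes2}]+\tfrac16\E_\theta D^3u(x+\theta\Delta)[\Delta^{\otimes3}],
\]
and likewise for $\bar\Delta$. Subtract and take expectations. The terms of orders one and two have the stated form with $\psi=\id$. Those of order three have it with $\psi=\id+\theta\Delta$ or $\psi=\id+\theta\bar\Delta$, by~\eqref{eq:flow}.
\end{proof}

\begin{proposition}[Measurable test functions]\label{prop:tv}
Assume only (A1), and let $m\ge0$. For every Borel $g$ and all $k\ge0$,
\[
\big|\big(\rho,(P^k-Q^k)g\big)\big|\le Ce^{Ck\eta}\eta^\alpha\|\rho\|_{W^3_\kappa}\|g\|_{C^0_m}.
\]
\end{proposition}
\begin{proof}
Let $\rho$ be supported in $\{|x|\le R\}$ and let $\|u\|_{C^0_m}\le1$. We claim that
\begin{equation}\label{eq:onetv}
|(\rho,(P-Q)u)|\le CR^\kappa\eta^{\alpha+1}\|\rho\|_{W^3}.
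\end{equation}
If $\eta R^{\kappa_0}>1$, this follows from~\eqref{eq:moments}. Otherwise, start at $|x|\le R$. By linear growth, one SGD step stays in $\{|x|<2R\}$, and the SME leaves this ball within time $\eta$ with probability $\cO(\eta^8)$. By Cauchy--Schwarz we may replace $P,Q,u$ by $P_R,Q_R,u1_{\{|x|<2R\}}$, at a cost $CR^m\eta^4\|\rho\|_{W^0}$.

It remains to bound the total variation of $\rho P_R-\rho Q_R$, for which test functions $u\in C_c^\infty$ suffice. In each term of Lemma~\ref{lem:step}, $\psi$ is a diffeomorphism and $\psi^{-1}-\id$ is bounded in $C^4$. Hence
\[
\Big|\int\rho w\,(\partial^\nu u)\circ\psi\Big|=\Big|\int u\;\partial^\nu\Big[\frac{\rho w}{\det D\psi}\circ\psi^{-1}\Big]\Big|\le C\|u\|_{C^0}\|w\|_{C^{|\nu|}}\|\rho\|_{W^3}.
\]
This proves~\eqref{eq:onetv}. By~\eqref{eq:dyadic}, its left side is at most $C\eta^{\alpha+1}\|\rho\|_{W^3_\kappa}$ for every $\rho$. Insert this in~\eqref{eq:tele}, and use~\eqref{eq:moments} and~\eqref{eq:push}.
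\end{proof}

\subsection{Blocks and chains}
From now on assume (A1)--(A3). Choose $R_0\ge1$ such that $x\cdot\nabla f\ge c_0|x|^2$ for $|x|\ge R_0/4$, and put $B=\{|x|\le R_0\}$. Then
\begin{equation}\label{eq:absorb}
|\varphi_t(x)|\le\max(R_0/4,\;e^{-c_0t}|x|),\qquad t\ge0 .
\end{equation}
There are finitely many critical points, all in $\frac14B$.

Through Lemma~\ref{lem:compact} we use the truncated processes with $R=R_0$. There $\varphi_t$ denotes the flow of $b$, which agrees with the gradient flow on $2B$ for $t\ge0$. Put $K=\lceil1/\eta\rceil$. A \emph{block} is the random map given by $j\le K$ steps of SGD, or by the SME over time $j\eta$. It is \emph{full} if $j=K$.

\begin{lemma}\label{lem:block}
For every starting point $x$ and every $s>0$, either process stays within $s$ of $\varphi_t(x)$ up to time $2$, except with probability $Ce^{-cs^2/\eta}$. Moreover, for all $q\ge2$ and $\delta>0$, a block $F$ of length $j$ satisfies
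\[
\E\|F-\id\|^q_{C^4}\le C_q,\qquad\Prob(\|F-\varphi_{j\eta}\|_{C^4}>\delta)\le C_{q,\delta}\,\eta^q .
\]
\end{lemma}
\begin{proof}
By Gronwall's inequality, the deviation from the flow is at most $C\eta$ plus $C$ times the running maximum of a martingale. For the SME this martingale has quadratic variation $\cO(\eta)$. For SGD it has $\cO(1/\eta)$ increments of size $\cO(\eta)$. The exponential martingale inequality and Azuma's inequality give the first claim.

By~\eqref{eq:flow}, and by~\eqref{eq:maps} for the fields $b_i$, all moments of $\|F-\id\|_{C^{4,1/2}}$ are bounded. Let $G=F-\varphi_{j\eta}$, which vanishes outside $3B$. Except with probability $\cO(\eta^q)$, we have $\|G\|_{C^{4,1/2}}\le\eta^{-1/64}$, and $|G|\le\eta^{1/4}$ on an $\eta$-net of $3B$ with $\cO(\eta^{-d})$ points. In that case $\|G\|_{C^0}\le C\eta^{1/4}$, and interpolation gives
\[
\|G\|_{C^4}\le C\|G\|_{C^0}^{1/9}\|G\|_{C^{4,1/2}}^{8/9}\le C\eta^{1/72}.\qedhere
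\]
\end{proof}

A \emph{$\delta$-chain} is a sequence of $C^4$ maps $F_1,\dots,F_N$ with $\|F_l-\varphi_{t_l}\|_{C^4}\le\delta$ and $t_l\in[0,2]$, in which at most three steps are \emph{short}, meaning $t_l<1$. The other steps are \emph{long}. The orbit of $x$ is $z_0=x$, $z_l=F_l(z_{l-1})$.

For small $\delta$, each $F_l$ is a diffeomorphism, and $(DF_l)^{\pm1}$ and $D^aF_l$ ($2\le a\le4$) are uniformly bounded. By~\eqref{eq:absorb}, orbits from $B$ stay in $\frac32B$. All constants below are independent of $N$ and of the chain. Let $U_s$ be the union of the open balls of radius $s$ about the local minimizers.

\begin{lemma}\label{lem:trap}
If $r$ is small, and then $\delta<r$ is small, the following hold.
\begin{enumerate}[(i)]
\item Let $x_*$ be a local minimizer and $r\le s\le4r$. A long step maps the ball of radius $s$ about $x_*$ into itself, with $|DF_l|\le e^{-\lambda}$ there. On this ball, any step increases the distance to $x_*$ by at most $\delta$. The derivatives of orders $1,2,3$ of a composition of $l$ long steps are at most $Ce^{-\lambda l}$ on $U_{4r}$.
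\item If the first $l$ steps are long and $\rho$ is supported in $B$, then
\[
\int_{\{x:\,z_l\notin U_r\}}|\rho|\le Ce^{-\lambda l}\|\rho\|_{W^1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $r$ so that the closed balls of radius $4r$ about the critical points are disjoint and lie in $B$, and $\nabla^2f$ is positive definite on those about minimizers. On the latter balls $\varphi_t$ is an $e^{-ct}$-contraction fixing $x_*$. This gives the first two claims. If $d_{a,l}$ bounds the $a$-th derivative of the composition, then $d_{1,l}\le e^{-\lambda l}$ and
\[
d_{2,l+1}\le e^{-\lambda}d_{2,l}+Cd_{1,l}^2,\qquad d_{3,l+1}\le e^{-\lambda}d_{3,l}+C(d_{1,l}d_{2,l}+d_{1,l}^3).
\]
The third claim follows.

(ii) Call the open balls of radius $r$ about the critical points \emph{critical balls}. For small $r$ and $\delta$, no step leads from one critical ball to a different one. Call an index $j<l$ \emph{exceptional} if $z_j$ lies in no critical ball.

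We first bound the number of exceptional indices. On $\frac32B$ minus the critical balls, $f-f\circ\varphi_1\ge c_1>0$. Let $\beta:\R\to\R$ be continuous, with slope $0$ on neighborhoods of the critical values of total length $c_1/4$, and slope $1$ elsewhere. For small $\delta$, no long step increases $\beta\circ f$. Indeed, close to a critical point, $f$ increases by at most $C\delta$, which does not take it above the flat interval of $\beta$. Away from the critical points, $f$ decreases. At an exceptional index, $f$ drops by at least $c_1/2$, so $\beta\circ f$ drops by at least $c_1/4$. Thus there are at most $n_1$ exceptional indices, for a constant $n_1$.

Next let $x_*$ be a critical point that is not a minimizer, with Hessian $H$. Split vectors as $v=v_u+v_s$ along the negative and positive eigenspaces of $H$. The negative eigenspace $E^u$ is nonzero. Given $\epsilon>0$, we can arrange $|DF_j-e^{-t_jH}|\le\epsilon$ on the critical ball. Suppose two points of this ball have difference $v$ with $|v_s|\le|v_u|$. The difference $v'$ of their images satisfies
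\[
|v'_u|\ge(e^{c}-2\epsilon)|v_u|,\qquad|v'_s|\le(1+2\epsilon)|v_u|,
\]
where $c>0$ depends only on $H$. For small $\epsilon$, the cone condition is preserved and $|v_u|$ grows geometrically. Hence the set of points that stay in the ball for $\tau$ given steps meets each translate of $E^u$ in a set of diameter at most $Ce^{-\lambda\tau}$. By Fubini's theorem, its volume is at most $Ce^{-\lambda\tau}$.

Fix a large integer $n_2$ and put $\tau_0=\lfloor l/n_2^{n_1+1}\rfloor$. We may assume $\tau_0\ge1$. Consider the $n_1+1$ disjoint intervals $[\tau,n_2\tau)$ with $\tau=\tau_0n_2^a$, $0\le a\le n_1$. One of them contains no exceptional index, so the orbit stays in one critical ball throughout it. If $z_l\notin U_r$, then by (i) this ball is not centered at a minimizer. The inverse of $x\mapsto z_\tau$ has Jacobian at most $e^{C\tau}$. So for each interval and ball, the corresponding starting points have volume at most
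\[
Ce^{C\tau-\lambda(n_2-1)\tau}\le Ce^{-\tau_0},
\]
provided $n_2$ is large. Thus $E=\{x\in B:z_l\notin U_r\}$ has exponentially small volume in $l$. Finally, the H\"older and Sobolev inequalities give $\int_E|\rho|\le C|E|^{1/d}\|\rho\|_{W^1}$.
\end{proof}

\subsection{Integration by parts on orbits}
For any $z\in(\R^d)^{N+1}$, define the linear map $A=A(z):(\R^d)^{N+1}\to(\R^d)^N$ by
\[
(Ay)_l=y_l-DF_l(z_{l-1})y_{l-1},\qquad1\le l\le N .
\]
It is onto, so $M=AA^T$ is invertible. The next lemma is the only place where transversality is used.

\begin{lemma}\label{lem:inverse}
For small $\delta$, we have $M(z)\ge cI$ whenever $z$ is the orbit of a point of $B$ under a $\delta$-chain.
\end{lemma}
\begin{proof}
With the convention $p_0=p_{N+1}=0$,
\[
(A^Tp)_l=p_l-DF_{l+1}(z_l)^Tp_{l+1},\qquad0\le l\le N .
\]
We first show that $\|p\|_\infty\le C\|A^Tp\|_\infty$, where $\|p\|_\infty=\max_l|p_l|$. If this fails, there is a sequence of chains with $\delta\to0$, together with orbits and vectors $p$, such that $\|p\|_\infty=|p_{l_*}|=1$ and $\|A^Tp\|_\infty\to0$. The recursion can be solved in both directions with bounded coefficients, and $p$ vanishes at both ends. Hence $l_*\to\infty$ and $N-l_*\to\infty$.

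Shift $l_*$ to $0$ and take a diagonal subsequence. We obtain limits $z_l\in\frac32B$, $t_l$ and $p_l$, for $l\in\mathbb Z$, with
\[
z_{l+1}=\varphi_{t_{l+1}}(z_l),\qquad p_l=D\varphi_{t_{l+1}}(z_l)^Tp_{l+1},\qquad|p_l|\le|p_0|=1 .
\]
At most three $t_l$ are less than $1$, so $z_l=\varphi_{s_l}(z_0)$ with $s_l\to\pm\infty$ as $l\to\pm\infty$. This gradient trajectory is bounded and the critical points are isolated. It therefore converges to critical points $x_\pm$ as $t\to\pm\infty$.

For every $v$ we have $p_0\cdot v=p_l\cdot D\varphi_{s_l}(z_0)v$. By Sec.~\ref{app:linear}, $p_0$ is orthogonal to $T_{z_0}W^s(x_+)$ and to $T_{z_0}W^u(x_-)$. Then (A3) gives $p_0=0$, a contradiction.

Now fix $j$ and apply the sup-norm bound to $\tilde p_l=e^{-\lambda|l-j|}p_l$. We have
\[
|(A^T\tilde p)_l|\le e^{-\lambda|l-j|}|(A^Tp)_l|+C\lambda\|\tilde p\|_\infty .
\]
For small $\lambda$ the last term can be absorbed, so $|p_j|^2\le C\sum_le^{-2\lambda|l-j|}|(A^Tp)_l|^2$. Summing over $j$ gives $|p|^2\le C|A^Tp|^2$.
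\end{proof}

For the next two lemmas put
\[
\cN=\|\rho\|_{W^0}\|g\|_{C^3}+\|\rho\|_{W^3}\|g\|_{C^0}.
\]
The interpolation inequalities in $L^1$ and $L^\infty$ give, for $0\le a\le3$,
\begin{equation}\label{eq:interp}
\|\rho\|_{W^a}\|g\|_{C^{3-a}}\le C\big(\|\rho\|_{W^0}\|g\|_{C^3}\big)^{1-a/3}\big(\|\rho\|_{W^3}\|g\|_{C^0}\big)^{a/3}\le C\cN .
\end{equation}

\begin{lemma}\label{lem:ibp}
Take a $\delta$-chain with $\delta$ small and an index $1\le J\le N$, and put $\Phi=F_N\circ\dots\circ F_{J+1}$. Let $\rho\in C^3$ be supported in $B$ and let $1\le|\nu|\le3$. Then the integral
\begin{equation}\label{eq:I}
I=\int\rho(x)\,w(z_{J-1})\,\big(\partial^\nu(g\circ\Phi)\big)(z_J)\,dx,
\end{equation}
where $z$ is the orbit of $x$, satisfies
\[
|I|\le C\|w\|_{C^{|\nu|}}\Big[\big(e^{-\lambda J}+e^{-\lambda(N-J)}\big)\cN+\|g\|_{C^0}\int_{\{x:\,z_{J-1}\in\supp w\}}|\rho|\Big].
\]
\end{lemma}
\begin{proof}
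\emph{The identity.} On $(\R^d)^{N+1}$ introduce the coordinates $x=z_0$ and $\epsilon_l=z_l-F_l(z_{l-1})$. This change of variables is triangular with Jacobian one, and $D_z\epsilon=A$. Let $e_{J,i}$ be the basis vector of $(\R^d)^N$ for coordinate $i$ in block $J$. Define
\[
V^i=A^TM^{-1}e_{J,i},\qquad T_iH=\dv_z(HV^i).
\]
The field $V^i$ is $C^3$ on the whole space and satisfies $AV^i=e_{J,i}$. In the new coordinates it is therefore $(V^i_0,e_{J,i})$. Divergence is invariant under volume-preserving changes of variables, so
\[
T_iH=\dv_x(HV^i_0)+\partial H/\partial\epsilon_{J,i}.
\]
If $H$ is $C^1$ and vanishes for $x\notin B$, it follows that $\partial_{\epsilon_{J,i}}\int H\,dx=\int T_iH\,dx$.

Take $H=\rho(z_0)w(z_{J-1})g(z_N)$. Changing $\epsilon_J$ alone translates $z_J$ and leaves $z_0,\dots,z_{J-1}$ fixed. Writing $\partial^\nu=\partial_{i_1}\cdots\partial_{i_{|\nu|}}$, we obtain
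\begin{equation}\label{eq:identity}
I=\partial^\nu_{\epsilon_J}\int H\,dx\,\Big|_{\epsilon=0}=\int T_{i_1}\cdots T_{i_{|\nu|}}H\,\Big|_{\epsilon=0}\,dx .
\end{equation}

\emph{Decay of $V^i$.} Fix an orbit $z$ starting in $B$. For a function $u$ on $(\R^d)^{N+1}$ define
\[
[u]_a=\max_{0\le j\le a}\;\sup\big\{|D^ju(z)[y^1,\dots,y^j]|:\ \|y^1\|_\infty,\dots,\|y^j\|_\infty\le1\big\}.
\]
We claim that
\begin{equation}\label{eq:decay}
[V^i_l]_3\le Ce^{-\lambda|l-J|},\qquad0\le l\le N .
\end{equation}
Let $\Omega$ multiply the $l$-th block by $e^{\lambda|l-J|}$. The matrix $M$ is block tridiagonal with bounded blocks, so $\|\Omega M\Omega^{-1}-M\|\le C\lambda$ in the Euclidean operator norm. By Lemma~\ref{lem:inverse}, $\|\Omega M^{-1}\Omega^{-1}\|\le C$ for small $\lambda$.

For $j\le3$ and directions of sup norm at most one, $D^jA[y^1,\dots,y^j]$ is banded with bounded blocks. So this matrix and its transpose remain bounded after conjugation by $\Omega$. By the product rule and $D(M^{-1})=-M^{-1}(DM)M^{-1}$, the vector $D^jV^i[y^1,\dots,y^j]$ is a sum of boundedly many terms. Each is a product of boundedly many such matrices and copies of $M^{-1}$, applied to $e_{J,i}=\Omega e_{J,i}$. Hence $|\Omega D^jV^i[y^1,\dots,y^j]|\le C$, which proves~\eqref{eq:decay}.

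\emph{The estimate.} We have $[uv]_a\le C[u]_a[v]_a$, and each partial derivative satisfies $[\partial u]_{a-1}\le[u]_a$. Summing~\eqref{eq:decay} over $l$ gives
\[
[T_iu]_{a-1}\le\sum_l[\dv_{z_l}(uV^i_l)]_{a-1}\le C[u]_a,\qquad1\le a\le3,
\]
with $C$ independent of $N$. For functions $\tilde\rho(z_0)$ and $\tilde g(z_N)$,
\[
T_i(\tilde\rho\,\tilde g\,u)=\tilde\rho\,\tilde g\,T_iu+(\nabla\tilde\rho\cdot V^i_0)\,\tilde g\,u+\tilde\rho\,(\nabla\tilde g\cdot V^i_N)\,u .
\]
Start from $u=w(z_{J-1})$ and apply this $|\nu|$ times. The integrand in~\eqref{eq:identity} becomes a sum of boundedly many terms
\[
\partial^{\nu'}\rho(z_0)\,\partial^{\nu''}g(z_N)\,u(z),\qquad|\nu'|+|\nu''|\le3,\qquad|u(z)|\le C\|w\|_{C^{|\nu|}} .
\]
By~\eqref{eq:decay}, the bound on $u$ gains a factor $e^{-\lambda J}$ if $\nu'\ne0$, and a factor $e^{-\lambda(N-J)}$ if $\nu''\ne0$. Every $u$ vanishes unless $z_{J-1}\in\supp w$. Integrate in $x$ and use~\eqref{eq:interp}.
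\end{proof}

\subsection{Summing the errors}
\begin{lemma}\label{lem:compact}
If $\rho\in C^3$ is supported in $B$ and $k\le e^{c/\eta}$, then $|(\rho,(P_{R_0}^k-Q_{R_0}^k)g)|\le C\eta^\alpha\cN$.
\end{lemma}
\begin{proof}
Fix $r,\delta,\lambda$ for which Lemmas~\ref{lem:trap}--\ref{lem:ibp} hold, and put $L=\lceil(2/\lambda)\log(1/\eta)\rceil$.

\emph{The case $k\le2LK$.} Insert Lemma~\ref{lem:step} in~\eqref{eq:tele}. Up to $\cO(\eta^4\cN)$, the $j$-th summand is $\eta^{\alpha+1}$ times a sum of boundedly many expectations of
\[
I=\int\rho(x)\,w(\Psi(x))\,\big(\partial^\nu(g\circ\Phi)\big)\big(\psi(\Psi(x))\big)\,dx .
\]
Here $\Psi$ consists of $j$ SGD steps, $\Phi$ is the SME map over time $(k-1-j)\eta$, and $\Psi$, $(w,\psi)$, $\Phi$ are independent.

Split each of $\Psi$ and $\Phi$ into independent full blocks followed by one shorter, possibly empty, block. Placing $\psi$ between them gives a sequence $F_1,\dots,F_N$ with
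\[
F_J=\psi,\qquad J=\lfloor j/K\rfloor+2,\qquad N-J=\lfloor(k-1-j)/K\rfloor+1 .
\]
Then $I$ is the integral~\eqref{eq:I}. By Lemma~\ref{lem:block}, the sequence is a $\delta$-chain with $t_J=0$, except on an event of probability at most $C_qL\eta^q$.

For every realization, the chain rule gives
\[
\|g\circ\Phi\|_{C^3}\le\|g\|_{C^3}\prod_{l>J}C(1+\|F_l-\id\|_{C^3})^3 .
\]
This justifies differentiating under the expectation. By independence it also gives $\E I^2\le e^{CL}\cN^2\le\eta^{-C}\cN^2$, with $C$ independent of $q$. Taking $q$ large, Cauchy--Schwarz shows that the exceptional event contributes $\cO(\eta\cN)$ to $\E|I|$.

Suppose now that the sequence is a $\delta$-chain. Take a smooth $\zeta$ equal to $1$ on $U_{2r}$ and supported in $U_{3r}$, and write $w=\zeta w+(1-\zeta)w$. If $z_{J-1}\in U_{3r}$, then $z_J\in U_{4r}$, and Lemma~\ref{lem:trap}(i) gives
\begin{equation}\label{eq:contract}
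|\partial^\nu(g\circ\Phi)(z_J)|\le Ce^{-\lambda(N-J)}\|g\|_{C^3}.
\end{equation}
This bounds the part with $\zeta w$. To the other part apply Lemma~\ref{lem:ibp}. If $z_{J-1}\in\supp(1-\zeta)$, then $z_{J-2}\notin U_r$, so Lemma~\ref{lem:trap}(ii) bounds the last integral in that lemma. Altogether,
\[
\E|I|\le C\big(e^{-\lambda j/K}+e^{-\lambda(k-j)/K}+\eta\big)\cN .
\]
The sum over $j<k$ is at most $C(K+L)\cN\le C\cN/\eta$, which proves this case.

\emph{The case $2LK\le k\le e^{c/\eta}$.} Let $S$ be $P_{R_0}$ or $Q_{R_0}$. Write $S^k=S^{LK}S^{k-2LK}S^{LK}$ and consider the three periods in turn.

After the first period, the $|\rho|$-mass outside $U_r$ is at most $C\eta^2\|\rho\|_{W^1}$, by Lemmas~\ref{lem:block} and~\ref{lem:trap}(ii).

Suppose the second period starts within $r$ of a minimizer $x_*$. If a full block starts there and the process stays within $\delta$ of the flow, then it remains within $2r$ of $x_*$ and ends within $r$. Apply Lemma~\ref{lem:block} and the Markov property to each block. If $c$ is small, the second period ends within $2r$ of $x_*$, except with probability $Ce^{-c/\eta}$.

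In the third period, drive a point $y$ with $|y-x_*|<2r$ and the point $x_*$ by the same blocks. Lemmas~\ref{lem:block} and~\ref{lem:trap}(i) give $|S^{LK}g(y)-S^{LK}g(x_*)|\le C\eta^2\|g\|_{C^1}$.

Combining these facts, with the sum running over local minimizers,
\[
(\rho,S^kg)=\sum_{x_*}\big(\rho,S^{LK}1_{\{|\cdot-x_*|<r\}}\big)\,S^{LK}g(x_*)+\cO(\eta^2\cN).
\]
The sum does not depend on $k$. So the error at step $k$ differs from the error at step $2LK$ by $\cO(\eta^2\cN)$, and the first case applies.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
We first remove the truncation. By~\eqref{eq:absorb} and the block argument just used, either process started in $B$ stays in $\frac32B$ for $e^{c/\eta}$ steps, except with probability $Ce^{-c/\eta}$. By~\eqref{eq:moments} and Cauchy--Schwarz, replacing $P,Q,g$ by $P_{R_0},Q_{R_0},\chi(\cdot/R_0)g$ costs $\cO(\eta^2\|\rho\|_{W^0}\|g\|_{C^0_m})$. Hence, for $\rho$ supported in $B$ and $k\le e^{c/\eta}$,
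\begin{equation}\label{eq:inB}
\big|\big(\rho,(P^k-Q^k)g\big)\big|\le C\eta^\alpha\big(\|\rho\|_{W^0}\|g\|_{C^3_m}+\|\rho\|_{W^3}\|g\|_{C^0_m}\big).
\end{equation}

Now let $\rho$ be supported in $\{|x|\le R\}$ with $R\ge R_0$. We show that~\eqref{eq:inB} holds with $R^\kappa\|\rho\|_{W^3}$ in place of $\|\rho\|_{W^3}$. Part (i) then follows from~\eqref{eq:dyadic}.

Put $k_0=\lceil(c_0\eta)^{-1}\log(4R/R_0)\rceil$, so that $e^{Ck_0\eta}\le CR^\kappa$. For $k\le k_0$, use Prop.~\ref{prop:tv}. For $k>k_0$, put $k'=k-k_0$ and write
\[
\big(\rho,(P^k-Q^k)g\big)=\big(\rho,(P^{k_0}-Q^{k_0})Q^{k'}g\big)+\big(\rho P^{k_0},(P^{k'}-Q^{k'})g\big).
\]
The first term is bounded by Prop.~\ref{prop:tv} and the uniform bound in~\eqref{eq:moments}. For the second, take a smooth $\zeta_0:\R^d\to[0,1]$ equal to $1$ on $\frac12B$ and supported in $B$. The contribution of $\zeta_0\cdot(\rho P^{k_0})$ is bounded by~\eqref{eq:inB}, using~\eqref{eq:push} and $\|\rho P^{k_0}\|_{W^0}\le\|\rho\|_{W^0}$. By~\eqref{eq:moments}, the rest is at most
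\[
C\|g\|_{C^0_m}\int|\rho(x)|\;\E\big[\jb{\Psi(x)}^m1_{\{|\Psi(x)|>R_0/2\}}\big]\,dx,
\]
where $\Psi$ consists of $k_0$ SGD steps. By~\eqref{eq:absorb}, $|\varphi_{k_0\eta}(x)|\le R_0/4$. On the indicated event we therefore have $\jb{\Psi(x)}\le C|\Psi(x)-\varphi_{k_0\eta}(x)|$. Estimate~\eqref{eq:strong} with $q=\max(m,4)$ bounds the expectation by $CR^\kappa\eta^2$. This proves (i).

For (ii), enlarge $R_0$ so that $x_0\in B$. Choose $l_0$ with $\varphi_t(x_0)\in U_{r/2}$ for $t\ge l_0-3$. For small $\delta$, every $\delta$-chain orbit of $x_0$ lies in $U_r$ at step $l_0$. It then remains in $U_{4r}$, and in $U_r$ if all steps are long. At most $l_0$ steps precede this entry, so~\eqref{eq:contract} holds for every $J$. These facts replace Lemmas~\ref{lem:trap}(ii) and~\ref{lem:ibp}, which are the only places where the proof of~\eqref{eq:inB} uses a density. \qed

\section{Formal statement and proof of Thm.~\ref{thm:converse}}\label{app:converse}
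\begin{theorem}[Necessity of the Morse--Smale condition]\label{thm:converse}
Let $f$ satisfy (A2) and the conditions in (A1), and let $\alpha=2$. Suppose that for every finite family $(f_i)$ with average $f$ that satisfies (A1), there are $C,\kappa$ such that
\[
\limsup_{\eta\to0}\eta^{-2}|\cE_{\lfloor T/\eta\rfloor}|\le C\big(\|g\|_{C^3}+\|\rho\|_{W^3_\kappa}\|g\|_{C^0}\big)
\]
for all $T>0$, all probability densities $\rho\in C_c^\infty$, and all bounded smooth $g$ with bounded derivatives. Then the gradient flow of $f$ is Morse--Smale.
\end{theorem}
The idea is to compare two SGDs that have the same SME, and to test their difference with rapidly oscillating data.

\begin{proof}
\emph{Two SGDs with one SME.} Let $h$ be linear or in $C_c^\infty$, and put $v=\nabla h$. With $\xi_i$ as in Sec.~\ref{sec:example}, consider the two families $f_i^\pm=f\mp\xi_ih$. Both have $\Sigma=2vv^T$. The first two moments of their increments agree, and the third moments differ by $4\eta^3v^{\otimes3}$. Their transition operators therefore satisfy
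\[
(P_+-P_-)u=\tfrac23\eta^3D^3u[v^{\otimes3}]+\cO(\eta^4)
\]
on compact sets, uniformly for $u$ locally bounded in $C^4$.

Fix $T,\rho,g$ and let $k=\lfloor T/\eta\rfloor$. By~\eqref{eq:maps}, the iterates stay in a fixed compact set, and the functions $P_-^jg$, $j\le k$, are locally bounded in $C^4$. By~\eqref{eq:strong} and interpolation, $P_-^jg-g\circ\varphi_{j\eta}\to0$ locally in $C^3$, uniformly in $j\le k$. Telescope as in~\eqref{eq:tele} and apply~\eqref{eq:strong} to $P_+$. This shows that $\eta^{-2}(\rho,(P_+^k-P_-^k)g)$ converges to $\frac23$ times the double integral below. The hypothesis for the two families now gives
\begin{equation}\label{eq:leading}
\Big|\int_0^T\!\!\int\rho(x)\,D^3(g\circ\varphi_{T-s})(\varphi_sx)\big[v(\varphi_sx)^{\otimes3}\big]\,dx\,ds\Big|\le C_h\big(\|g\|_{C^3}+\|\rho\|_{W^3_\kappa}\|g\|_{C^0}\big),
\end{equation}
with $C_h$ independent of $T$.

\emph{Oscillating data.} Fix $\bar p\ne0$ and a smooth probability density $\rho_0$ supported in the ball $B$ of~\eqref{eq:absorb}. Put
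\[
\theta(x)=\bar p\cdot\varphi_T(x),\qquad p(s,x)=D\varphi_{T-s}(\varphi_sx)^T\bar p .
\]
Then $p(\cdot,x)$ solves the adjoint equation, $p(T,x)=\bar p$ and $p(0,x)=\nabla\theta(x)$. In~\eqref{eq:leading} take
\[
g(y)=\sin(\omega\,\bar p\cdot y),\qquad\rho=Z_\omega^{-1}\rho_0\,(1+\cos\omega\theta),
\]
where $Z_\omega$ normalizes $\rho$. As $\omega\to\infty$, the derivative in~\eqref{eq:leading} equals
\[
-\omega^3\cos(\omega\theta(x))\,\big(p(s,x)\cdot v(\varphi_sx)\big)^3+\cO(\omega^2).
\]
By the Riemann--Lebesgue lemma in the variable $\varphi_T(x)$, we have $Z_\omega\to1$ and $(1+\cos\omega\theta)\cos\omega\theta\to\frac12$ weakly. Also
\[
\|g\|_{C^3}+\|\rho\|_{W^3_\kappa}\le C\omega^3\Big(|\bar p|^3+\int\rho_0|p(0,\cdot)|^3\Big)+\cO(\omega^2),
\]
with $C$ independent of $T$ and $\rho_0$. Divide~\eqref{eq:leading} by $\omega^3$, let $\omega\to\infty$, and then let $\rho_0$ concentrate at a point $x\in B$. We obtain
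\begin{equation}\label{eq:symbol}
\Big|\int_0^T\big(p(s)\cdot\nabla h(\varphi_sx)\big)^3ds\Big|\le C_h\big(|p(0)|^3+|p(T)|^3\big)
\end{equation}
for all $T>0$, all $x\in B$ and all solutions $p$ of the adjoint equation along $\varphi_s(x)$.

\emph{Nondegeneracy.} Suppose $\nabla^2f(x_*)p=0$ at a critical point $x_*$, with $|p|=1$. Then the constant $p$ solves the adjoint equation. With $h(x)=p\cdot x$, inequality~\eqref{eq:symbol} gives $T\le2C_h$ for all $T$, which is false.

\emph{Transversality.} Suppose some $p(0)\ne0$ is orthogonal to $T_xW^u(x_-)+T_xW^s(x_+)$. By nondegeneracy, $x$ is not critical. Its trajectory is bounded, so it lies in $B$ by~\eqref{eq:absorb}. By Sec.~\ref{app:linear}, $p(s)\to0$ as $s\to\pm\infty$. Applying~\eqref{eq:symbol} on $[-T,T]$ and letting $T\to\infty$ gives
\begin{equation}\label{eq:zero}
\int_\R\big(p(s)\cdot\nabla h(\varphi_sx)\big)^3ds=0
\end{equation}
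for every $h\in C_c^\infty$ supported away from the critical points. By mollification, the same holds for such $h\in C^1_c$.

Let $D_0$ be a small disc about $x$ in the level surface $\{f=f(x)\}$. The map $(s,y)\mapsto\varphi_s(y)$ gives coordinates on $(-1,1)\times D_0$. Since $f$ is strictly decreasing along the trajectory of $x$, this trajectory meets the chart only where $y=x$. Take a nonzero $\beta\ge0$ in $C_c^\infty(-1,1)$, and a cutoff $\zeta$ on $D_0$ equal to $1$ near $x$. Define
\[
h(\varphi_s(y))=\beta(s)\,\zeta(y)\;p(0)\cdot(y-x),
\]
and $h=0$ outside the chart. The flow direction is tangent to $W^s(x_+)$, so it is orthogonal to $p(s)$. Comparing derivatives in $s$ and in $y$ gives $\nabla h(\varphi_sx)=\beta(s)p(s)$. The integral in~\eqref{eq:zero} then equals $\int\beta^3|p|^6ds>0$, a contradiction.
\end{proof}

\section{Proof of Prop.~\ref{prop:example}}\label{app:example}
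(i) Let $Z\sim N(0,1)$. Choose $g\in C_c^\infty(-1,1)$ with $\E g'''(Z)=\E[(Z^3-3Z)g(Z)]\ne0$. On $[-3,3]$ the two processes follow the linear equations
\[
y_{j+1}=(1+\eta)y_j+\eta\xi_{\gamma_j},\qquad dY_t=(1-\tfrac\eta2)Y_t\,dt+\sqrt{2\eta}\,dW_t .
\]
The true and linear SGD steps are increasing maps that preserve $[3,\infty)$ and $(-\infty,-3]$. Hence $g(x_k)=g(y_k)$.

Both diffusions have outward drift on $1\le|x|\le3$. A return from $|x|\ge3$ to $\supp g$ therefore requires $\sup_{t\le k\eta}|W_t|\ge(2\eta)^{-1/2}$. Since $k\eta=\cO(\log(1/\eta))$, this has probability $\cO(\eta^3)$. It suffices to compare the linear processes.

Below, $o(1)$ refers to $s\to0$. Put $\Gamma=(1+\eta)^k$ and $\Gamma'=e^{(1-\eta/2)k\eta}$. Then $1\le\Gamma s\le1+\eta$ and $\Gamma'/\Gamma=1+\cO(\eta^2\log(1/s))$. The means of $y_k$ and $Y_{k\eta}$ are $\Gamma\mu$ and $\Gamma'\mu$, and their variances are
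\[
\Gamma^2\sigma^2+\eta\,\frac{\Gamma^2-1}{1+\eta/2}\qquad\text{and}\qquad\Gamma'^2\sigma^2+\eta\,\frac{\Gamma'^2-1}{1-\eta/2}.
\]
Both variances are $1+o(1)$. The means, and also the variances, differ by $\cO(\eta^2s^{-2})$. At this cost we may replace $Y_{k\eta}$ by the Gaussian $\hat Y$ with the mean and variance of $y_k$.

The variable $y_k$ is $\Gamma x_0$ plus independent terms distributed as $\eta(1+\eta)^j\xi$, $0\le j<k$, where $\E\xi=0$ and $\E\xi^3=2$. Following Lindeberg, replace these terms one at a time by centered Gaussians of the same variance. Let $H_j$ be the intermediate sum with the $j$-th term omitted. Taylor's formula gives
\[
\E g(y_k)-\E g(\hat Y)=\frac{\eta^3}3\sum_{j<k}(1+\eta)^{3j}\,\E g'''(H_j)+\cO(\eta^3s^{-4}).
\]
The same replacement, applied to $g'''$, shows that $\E g'''(H_j)=\E g'''(Z+\mu/s)+o(1)$ uniformly in $j$. Since $\eta\le s^2$, we conclude that
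\[
\cE_k=\tfrac19\eta^2s^{-3}\big(\E g'''(Z+\mu/s)+o(1)\big).
\]
This proves (i).

(ii) SGD stays in $[3,\infty)$, so $\E x_k\ge3$. Put $f_\eta=f+\frac\eta4(f')^2$. The SME is reversible with respect to the even density $\pi\propto e^{-f_\eta/\eta}$. The function $f_\eta-(1+\frac\eta2)x^2/2$ is bounded uniformly in $\eta$. By the bounded perturbation principle~\cite{HS}, the spectral gap is therefore at least $e^{-C/\eta}$. The $L^2(\pi)$ norms of $\rho/\pi$ and of $x$ are at most $e^{C/\eta}$. Hence
\[
|\E X_t|\le\exp\big(2C/\eta-te^{-C/\eta}\big).
\]
For a larger constant $C'$, this is at most $1$ whenever $t=k\eta$ and $k\ge e^{C'/\eta}$. \qed

\begin{thebibliography}{99}
\bibitem{BDE} C.-E. Br\'ehier, M. Dambrine and N. En-Nebbazi. Error analysis for stochastic gradient optimization schemes using modified equations. arXiv:2411.05538.
\bibitem{CLNY} S. Cerrai, Q. Li, A. Nair and J. Yoon. Stochastic modified equations for stochastic gradient descent in infinite-dimensional Hilbert spaces. arXiv:2604.10860.
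\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{DR1} N. V. Dang and G. Rivi\`ere. Spectral analysis of Morse--Smale gradient flows. arXiv:1605.05516.
\bibitem{DR2} N. V. Dang and G. Rivi\`ere. Pollicott--Ruelle spectrum and Witten Laplacians. arXiv:1709.04265.
\bibitem{FGLLL} Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.
\bibitem{FLL} Y. Feng, L. Li and J.-G. Liu. Semi-groups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. arXiv:1712.06509.
\bibitem{GKK} B. Gess, S. Kassing and V. Konarovskyi. Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent. arXiv:2302.07125.
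\bibitem{HS} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.
\bibitem{HLLL} W. Hu, C. J. Li, L. Li and J.-G. Liu. On the diffusion approximation of nonconvex stochastic gradient descent. arXiv:1705.07562.
\bibitem{Kunita} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{LW} L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.
\bibitem{LTE} Q. Li, C. Tai and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{ICML}, 2017. arXiv:1511.06251.
\bibitem{LTE2} Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. arXiv:1811.01558.
\bibitem{Malliavin} P. Malliavin. Stochastic calculus of variation and hypoelliptic operators. \emph{Proc. Int. Symp. on Stochastic Differential Equations (Kyoto, 1976)}, 1978.
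\bibitem{Mane} R. Ma\~n\'e. Characterizations of AS diffeomorphisms. In \emph{Geometry and Topology}, Lecture Notes in Math. 597, 1977.
\bibitem{Ni} A. Ni. Fast differentiation of hyperbolic chaos. arXiv:2009.00595.
\bibitem{Palmer} K. J. Palmer. Exponential dichotomies and transversal homoclinic points. \emph{J. Differential Equations} 55, 1984.
\bibitem{Ruelle} D. Ruelle. Differentiation of SRB states. \emph{Comm. Math. Phys.} 187, 1997.
\bibitem{Smale} S. Smale. On gradient dynamical systems. \emph{Ann. of Math.} 74, 1961.
\bibitem{WHB} Q. Wang, R. Hu and P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. \emph{J. Comput. Phys.} 267, 2014.
\end{thebibliography}
\end{document}
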